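# Generating Random Variables with Distribution Function g(F): Existence and Optimal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monahan extended von Neumann's method so as to turn deviates from a distribution function $F$ into one from $g(F)$, for certain power series $g$. We determine all $g$ for which a single algorithm does this for every $F$: the function $g$ must have a lower semicontinuous density bounded below by some $c\,u^m(1-u)^m$, $c>0$, and this suffices. A randomly chosen order statistic minimizes the worst-case expected number of deviates among all such algorithms. For positive Hölder densities, the least worst-case moment of each order $s>1/2$ is determined up to constant factors. The exact minimum expected number is found for the examples of von Neumann and Monahan and for every power $F^a$.

## 1. Introduction

Von Neumann [16] obtained exponential deviates by comparing uniform ones, and Forsythe [6] carried the idea to other densities. Monahan [13] showed that the input need not be uniform. From deviates with distribution function (df) $F$, his Algorithm V produces one with df $h(-F)/h(-1)$, where $h$ is a power series with suitably decreasing coefficients. The algorithm never evaluates $F$. See [4, §IV.2] for an account and [5], [8] for later developments. These works supply particular families of algorithms. They do not determine which transformations $F\mapsto g(F)$ are possible, or how many deviates are necessary.

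The closest general theory is that of Bernoulli factories, which turn coins of bias $u$ into a coin of bias $g(u)$. Keane and O'Brien [9] found all possible $g$, and Nacu and Peres [15] related exponential tails of the running time to analyticity. Power tails were characterized by Holtz, Nazarov and Peres [7] and, in terms of uniform polynomial approximation, by Taylor [20]. A factory simulates the event $X\le x$ for one $x$. Here a single output must serve for every $x$, and the answers are different. Yan et al. [21] treat another transformation of an unknown law, which raises its point masses to a power.

Section 2 characterizes the attainable $g$. Section 3 shows that order statistics are optimal, and that for continuous $F$ all auxiliary randomness can be removed at an expected cost of at most $e$ further deviates. Section 4 relates the cost to polynomial approximation of $g'$ in $L^1$. Examples follow in Section 5, which also corrects the coefficient condition of [13] and lowers the cost of Algorithm V by at least a quarter whenever that cost is finite.

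## 2. The Attainable Distributions

Let $Y_1,Y_2,\dots$ be iid with df $F$. A *generator* reads the $Y$'s in turn and, after reading $N$ of them, delivers a real number $X$. Its decisions and output may be any Borel functions of the values read and of an independent uniform deviate. It is not told $F$.

It is a generator *for* $g:[0,1]\to[0,1]$ if, for every $F$, it stops almost surely and $\Pr(X\le x)=g(F(x))$ for all $x$. We then call $g$ *attainable*, and for $s>0$ we put
$$\kappa_s(g)=\inf\,\sup_F E_F N^s,$$
with the infimum over all generators for $g$. Only the $Y$'s are counted. Constants that depend on $g$ are regarded as given.

Let $Y_{k:n}$ be the $k$th smallest of $Y_1,\dots,Y_n$, and let $w_{k,n}\ge0$, $1\le k\le n$, be weights with sum 1.

**Algorithm O.**

1. Generate $(k,n)$ with probability $w_{k,n}$.
2. Generate $Y_1,\dots,Y_n$.
3. Deliver $X\leftarrow Y_{k:n}$.

Finite mixtures of this kind are familiar from reliability theory [18]. Write
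$$\beta_{k,n}(u)=n\binom{n-1}{k-1}u^{k-1}(1-u)^{n-k},\qquad B_{k,n}(u)=\int_0^u\beta_{k,n}.$$
Whether or not $F$ has atoms, $Y_{k:n}$ has df $B_{k,n}(F)$. Hence Algorithm O is a generator for $g$ exactly when $g$ has the density
$$f=\sum_{k,n}w_{k,n}\beta_{k,n}.\tag{1}$$

Let $\mathcal B_n$ be the cone of nonnegative combinations of $\beta_{1,n},\dots,\beta_{n,n}$. Multiplication by $u^a(1-u)^b$, for integers $a,b\ge0$, maps $\mathcal B_n$ into $\mathcal B_{n+a+b}$. By a classical theorem of Bernstein, which also follows from Lemma 2 below, a polynomial that is strictly positive on $[0,1]$ lies in some $\mathcal B_n$.

**Theorem 1.** *A function $g$ is attainable if and only if $g(u)=\int_0^u f$ for a lower semicontinuous probability density $f:(0,1)\to[0,\infty]$ such that*
$$f(u)\ge c\,u^m(1-u)^m\tag{2}$$
*for some $c>0$ and some integer $m\ge0$. Every attainable $g$ is attained by Algorithm O.*

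*Proof. Sufficiency.* Put $\psi=f/[u(1-u)]^{m+1}$, with $\psi(0)=\psi(1)=\infty$. By (2), $\psi$ is lower semicontinuous on $[0,1]$ and at least $c$. The continuous functions $\psi_j(u)=\inf_t\{\psi(t)+j|u-t|\}$ are therefore at least $c$ and increase to $\psi$. Put $p_0=0$, and for $j\ge1$ choose polynomials with
$$(1-2^{-j})\psi_j<p_j<(1-2^{-j-1})\psi_j .$$
Then $\psi=\sum_j(p_j-p_{j-1})$, and each term is strictly positive on $[0,1]$. Apply Bernstein's theorem and multiply by $[u(1-u)]^{m+1}$ to obtain (1). Integration shows that the weights sum to 1.

*Necessity.* Taking $F$ to be a point mass gives $g(0)=0$ and $g(1)=1$. So if $F$ has finite support, $X$ lies in that support almost surely. Every string $y=(y_1,\dots,y_n)$ has positive probability under its own empirical df. A generator that stops on reading $y$ must therefore deliver one of the $y_i$ almost surely. Comparing two different point masses also shows that $N\ge1$.

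Let $\pi_{n,i}(y)$ be the probability that, on an input beginning with $y$, the generator stops at time $n$ and delivers $y_i$. Take $F(x)=x^t$ on $(0,1)$, where $t>0$. Then $X$ has density $\Phi(x,t)\,tx^{t-1}$, where
$$\Phi(x,t)=\sum_{n,i}\int_{(0,1)^{n-1}}\pi_{n,i}(y)\big|_{y_i=x}\prod_{l\ne i}ty_l^{t-1}\,dy_l .$$
The case $t=1$ shows that $g$ has a Borel density $f_0$. For each $t$ it follows that $\Phi(x,t)=f_0(x^t)$ for almost all $x$. By Fubini's theorem, there is one $x\in(0,1)$ for which this holds for almost all $t$. By Fatou's lemma, $\Phi(x,\cdot)$ is lower semicontinuous. Thus $f_1(u)=\Phi(x,\log u/\log x)$ is a lower semicontinuous density of $g$.

Finally, choose $n,i$ and a string $y$ with distinct entries such that $\pi_{n,i}(y)>0$. For $0<u<v<1$, let $F$ put mass $v-u$ at $y_i$. Spread mass $u$ evenly over $\min y-1$ and the entries below $y_i$, and mass $1-v$ evenly over $\max y+1$ and the entries above $y_i$. Then
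$$g(v)-g(u)=\Pr(X=y_i)\ge\pi_{n,i}(y)\,(v-u)\,[u(1-v)/n]^n .$$
So $f_1\ge c\,u^n(1-u)^n$ almost everywhere, for some $c>0$. The maximum of these two functions is the required $f$. ∎

Bounding an output probability by that of one history, as in the last step, is the device of [9].

By Theorem 1, every positive step density is attainable. The density $12(u-\frac12)^2$ is not, although its df has a Bernoulli factory.

## 3. Optimality of Order Statistics

A generator may stop adaptively and may use the numerical values of the $Y$'s. Neither helps in the worst case. The use of Ramsey's theorem to pass from values to ranks follows Moran, Snir and Manber [14].

**Theorem 2.** *Suppose that a generator for $g$ has $\sup_F\Pr_F(N>n)\to0$. Then there are weights satisfying (1) and dfs $F_j$ such that*
$$\Pr\nolimits_{F_j}(N=n)\to\sum_kw_{k,n}\quad\text{for every }n.$$
*Consequently, for every attainable $g$ and every $s>0$,*
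$$\kappa_s(g)=\min\Big\{\sum_{k,n} n^sw_{k,n}:\ w\text{ satisfies (1)}\Big\}.\tag{3}$$

*Proof.* For a set $H$ of $n$ positive integers, feed the generator the elements of $H$ in uniformly random order. Let $w_{k,n}(H)$ be the probability that it stops at time $n$ and delivers the $k$th smallest.

Ramsey's theorem says that any finite coloring of the $n$-subsets of an infinite set is constant on the $n$-subsets of some infinite subset. Repeated application gives infinite sets $S_1\supset S_2\supset\cdots$ such that, for $k\le n\le j$, the function $w_{k,n}(\cdot)$ varies by at most $1/j$ on the $n$-subsets of $S_j$. Its ranges on these sets are nested, so they shrink to a number $w_{k,n}$.

Let $F_j$ be uniform on $j$ points of $S_j$. For fixed $n$, the values $Y_1,\dots,Y_n$ are distinct with probability tending to 1, and they then form a random subset in uniformly random order. Also, the $F_j(Y_i)$ converge in law to independent uniform deviates. Hence
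$$\Pr\nolimits_{F_j}(N=n,\ F_j(X)\le u)\to\sum_kw_{k,n}B_{k,n}(u).$$
The hypothesis on the tails permits summation over $n$. The left sides sum to $g(\lfloor ju\rfloor/j)$, which tends to $g(u)$ because $g$ is continuous. This proves (1), and $u=1$ gives the stated limit.

If $\sup_FE_FN^s<\infty$, the hypothesis holds by Markov's inequality, and Fatou's lemma gives $\sum n^sw_{k,n}\le\sup_FE_FN^s$. This proves (3) with an infimum. When the infimum is finite, a minimizing sequence of weights is tight. A subsequence converges in $\ell^1$, and its limit satisfies (1) and is a minimizer. ∎

The minimum in (3) can often be evaluated.

**Corollary.** *Let $g$ be attainable, with density $f$.*

(a) *We have $\kappa_1(g)\ge\operatorname{ess\,sup}f$. Equality holds if $g(z)$ or $1-g(1-z)$ is a probability generating function.*

(b) *Let $k\ge2$ be an integer. Suppose that $f(u)=u^{k-1}\sum_jc_j(1-u)^j$ with all $c_j\ge0$, and that $g(u)=o(u^{k-1})$ as $u\to0$. Then*
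$$\kappa_1(g)=(k-1)\int_0^1 f(u)\,\frac{du}u .$$

*Proof.* (a) The bound follows from (3) and $\beta_{k,n}\le n$. In the two stated cases, there are weights supported on $k=n$ or on $k=1$. For these, $\sum nw_{k,n}$ equals $f(1-)$ or $f(0+)$, respectively.

(b) Since $B_{l,n}(u)\ge u^l$, the condition at 0 forces $w_{l,n}=0$ for $l<k$. For $l\ge k$,
$$\int_0^1\beta_{l,n}(u)\,\frac{du}u=\frac n{l-1}\le\frac n{k-1}.\tag{4}$$
This gives the lower bound. The assumed expansion supplies weights supported on $l=k$, and for these equality holds. ∎

Von Neumann's original algorithm uses no auxiliary coins, a feature that [13] regards as special to the exponential distribution. For continuous $F$ it can be had for every attainable $g$. We round the weights, much as in the trees of Knuth and Yao [10], and carry the remainders to the next sample size. Define recursively, with undefined terms read as zero,
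$$t_{k,n}=w_{k,n}+\frac{n-k}n\,r_{k,n-1}+\frac{k-1}n\,r_{k-1,n-1},$$
$$w'_{k,n}=\lfloor n!\,t_{k,n}\rfloor/n!,\qquad r_{k,n}=t_{k,n}-w'_{k,n}.$$
The identity $nB_{k,n-1}=(n-k)B_{k,n}+kB_{k+1,n}$ gives, by induction,
$$\sum_{l\le n}\sum_kw_{k,l}B_{k,l}=\sum_{l\le n}\sum_kw'_{k,l}B_{k,l}+\sum_kr_{k,n}B_{k,n},\qquad 0\le r_{k,n}<\frac1{n!}.\tag{5}$$

Call the relative order of $Y_1,\dots,Y_n$ a *pattern* of length $n$. For $n=1,2,\dots$, consider the patterns of length $n$ with no labeled initial segment. For each $k$, give the label $k$ to $n!\,w'_{k,n}$ of them, labeling none twice. There are enough patterns, by (5) at $u=1$.

**Algorithm D.**

1. $n\leftarrow0$.
2. $n\leftarrow n+1$; generate $Y_n$.
3. If the pattern of $Y_1,\dots,Y_n$ has no label, go to 2.
4. If its label is $k$, deliver $X\leftarrow Y_{k:n}$.

**Theorem 3.** *Let $w$ satisfy (1) and let $F$ be continuous. Then Algorithm D delivers a deviate with df $g(F)$. If Algorithms O and D read $N$ and $N'$ deviates, then*
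$$\Pr(N'>n)<\Pr(N>n)+1/(n-1)!\quad(n\ge1),\qquad EN'\le EN+e .$$

*Proof.* The pattern of length $n$ is uniform and independent of the order statistics. Hence $\Pr(N'=n,\,X\le x)=\sum_kw'_{k,n}B_{k,n}(F(x))$. Let $n\to\infty$ in (5) to obtain the df. Put $u=1$ in (5) to obtain the tail bound, and sum over $n$. ∎

## 4. The Number of Deviates

Norms are taken on $[0,1]$. Let $\epsilon_n(f)$ be the minimum of $\|f-p\|_1$ over polynomials $p$ of degree less than $n$, and put
$$\Sigma_s(f)=1+\sum_{n\ge1}n^{2s-1}\epsilon_n(f).$$

**Theorem 4.** *Let $g$ be attainable, with density $f$.*

(a) *For every $s>0$, $\kappa_s(g)\ge c\,\Sigma_s(f)$, where $c>0$ depends only on $s$.*

(b) *Let $s>1/2$, $0<\alpha\le1$ and $K\ge1$. If $f\ge1/K$ and $|f(u)-f(v)|\le K|u-v|^\alpha$ on $[0,1]$, then $\kappa_s(g)\le C\,\Sigma_s(f)$, where $C$ depends only on $s,\alpha,K$.*

In particular, a positive Hölder density has a generator with bounded expected cost if and only if $\sum n\,\epsilon_n(f)<\infty$. Section 5 shows that continuity cannot replace the Hölder condition here.

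**Theorem 5.** *An attainable $g$ has a generator with $\sup_F\Pr_F(N>n)=O(\rho^n)$ for some $\rho<1$ if and only if it has a density that is analytic in a neighborhood of $[0,1]$ and positive on $(0,1)$.*

Theorem 5 is the counterpart of the result of Nacu and Peres [15]. The pairing of degree $n$ with sample size $n^2$ occurs in Taylor [20], and Lemmas 1 and 2 are $L^1$ and weighted counterparts of Lemmas 4.2 and 3.1 there. In [20], signed corrections are made positive by adding constants. That would charge each correction its uniform norm, whereas Theorem 4 allows only its $L^1$ norm. We use instead a chain of local majorants, supplied by Lemma 3.

Put $u=\sin^2(\theta/2)$. Functions on $[0,1]$ become even $2\pi$-periodic functions, and polynomials become even trigonometric polynomials of the same degree. Moreover,
$$\|f\|_1=\tfrac14\int_{-\pi}^{\pi}|f\sin\theta|\,d\theta .$$
Write $|\theta|$ for the distance from $\theta$ to $2\pi\mathbb Z$. We use the following classical facts [3].

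- *Jackson.* A smooth periodic $T$ is within $C_rn^{-r}\int|T^{(r)}|$, in $L^1(d\theta)$, of a trigonometric polynomial of degree at most $n$. A function on $[0,1]$ with Hölder constant $K$ and exponent $\alpha$ is uniformly within $CKn^{-\alpha}$ of a polynomial of degree less than $n$.
- *Bernstein.* A trigonometric polynomial of degree at most $n$ satisfies $\int|T'|\le n\int|T|$.
- *Nikol'skii.* A polynomial of degree at most $n$ satisfies $\|p\|_\infty\le(n+1)^2\|p\|_1$.

**Lemma 1.** *For $s>0$, $\sum_{\nu\ge1}\nu^{2s-1}\epsilon_\nu(\beta_{k,n})\le Cn^s$, where $C$ depends only on $s$.*

*Proof.* Let $\beta=\beta_{k,n}$, $T(\theta)=\beta(\sin^2(\theta/2))\sin\theta$ and $\delta=n^{-1/2}$. For $|\tau|\le\delta$, put $z=\sin^2((\theta+i\tau)/2)$ and $\tilde u=\frac12(1-\cos\theta/\cosh\tau)$. Then $|z|=\tilde u\cosh\tau$ and $|1-z|=(1-\tilde u)\cosh\tau$. Since $(\cosh\tau)^n\le e^{1/2}$,
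$$|T(\theta+i\tau)|\le e^{1/2}\beta(\tilde u)\,(|\sin\theta|+2\delta).$$
The integral of this over $|\sin\theta|\ge\delta$ is $O(1)$, by the substitution $\theta\mapsto\tilde u$. The remaining set has measure $O(\delta)$, and there the integrand is $O(n\delta)$. Thus $\int|T(\theta+i\tau)|\,d\theta$ is bounded by an absolute constant.

Cauchy's formula on circles of radius $\delta$ now gives $\int|T^{(r)}|\le C_rn^{r/2}$. Take the odd part of a Jackson approximant to $T$ of degree at most $\nu$. It has the form $p\sin\theta$ with $\deg p<\nu$. Together with $\|\beta\|_1=1$, this gives
$$\epsilon_\nu(\beta)\le C_r\min\{1,(\sqrt n/\nu)^r\}.$$
Choose $r>2s$ and sum. ∎

Fix a smooth even function $\chi$ that equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$. Put $V_n(\theta)=(2\pi)^{-1}\sum_l\chi(l/n)e^{il\theta}$. Convolution with $V_n$ fixes trigonometric polynomials of degree at most $n$, and Poisson summation gives
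$$|V_n^{(r)}(\theta)|\le Cn^{r+1}(1+n|\theta|)^{-6},\qquad r=0,1,2.\tag{6}$$
Call an even periodic function $W\ge0$ *$(n,A)$-tempered* if
$$W(\theta)\le A(1+n|\theta-t|)^4\,W(t)\quad\text{for all }\theta,t.$$

The Durrmeyer operator is
$$M_mq=\frac1m\sum_{k=1}^m\beta_{k,m}\int_0^1q\,\beta_{k,m}.$$
It fixes constants and maps nonnegative functions into $\mathcal B_m$.

**Lemma 2.** *For each $A\ge1$ there is an integer $L=L(A)\ge4$ with the following property. If $m^2\ge Ln^2$, then $M_m$ is invertible on polynomials of degree at most $n$. If $q$ is such a polynomial, $W$ is $(n,A)$-tempered and $|q|\le W$, then*
$$|M_m^{-1}q-q|\le(e^{Ln^2/m}-1)\,W .$$
*In particular, an $(n,A)$-tempered polynomial of degree at most $n$ belongs to $\mathcal B_{2Ln^2}$.*

*Proof.* We may assume $W\not\equiv0$, so that $\inf W>0$. Give the polynomials of degree at most $n$ the norm $\sup|q|/W$, and consider on them the Legendre operator
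$$D=-\frac d{du}\,u(1-u)\frac d{du}=-\partial_\theta^2-\cot\theta\,\partial_\theta .$$
If $|q|\le W$, then (6) and $q=V_n*q$ give $|\partial_\theta^rq|\le C_An^rW$ for $r=1,2$. So $|\cot\theta\,\partial_\theta q|\le C_An^2W$ where $|\sin\theta|\ge1/n$. Any other $\theta$ lies within $\frac\pi2|\sin\theta|<\pi/(2n)$ of a multiple of $\pi$, where $\partial_\theta q$ vanishes. There the mean value theorem and temperedness give a bound of the same form. Hence $\|D\|\le Ln^2/2$ for a suitable $L$.

The next identity is known [1], [2]. Both $M_m$ and $D$ are symmetric in $L^2[0,1]$ and do not raise degrees, so the Legendre polynomials are eigenfunctions of both. Comparing leading coefficients in degree $i<m$ gives the eigenvalue $i(i+1)$ for $D$, and for $M_m$ the eigenvalue
$$\frac{(m-1)\cdots(m-i)}{(m+1)\cdots(m+i)}=\prod_{l\ge m}\Big(1-\frac{i(i+1)}{l(l+1)}\Big).$$
Thus $M_m=\prod_{l\ge m}(I-D_l)$ on our space, where $D_l=D/(l(l+1))$. Since $\|D_l\|\le1/2$, we have $\|(I-D_l)^{-1}-I\|\le2\|D_l\|$. Therefore
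$$\|M_m^{-1}-I\|\le\prod_{l\ge m}(1+2\|D_l\|)-1\le e^{Ln^2/m}-1 .$$
For the last assertion take $W=q$ and $m=2Ln^2$. Then $M_m^{-1}q\ge0$, so $q\in\mathcal B_m$. ∎

**Lemma 3.** *There are absolute constants $A_0,C_0\ge1$ such that, for $1\le n\le\nu$ and each polynomial $d$ of degree at most $\nu$, some $(n,A_0)$-tempered polynomial $W$ of degree at most $2n$ satisfies*
$$2|d|\le W\le C_0\|d\|_\infty,\qquad \|W\|_1\le C_0\Big(\frac\nu n\|d\|_1+\frac{\|d\|_\infty}{n^2}\Big).$$

*Proof.* Consider the even trigonometric polynomial
$$J(\theta)=n^2\int_{\theta-1/n}^{\theta+1/n}\Big(\frac{\sin(nx/2)}{n\sin(x/2)}\Big)^4dx ,$$
of degree at most $2n$. It lies between two positive absolute multiples of $n(1+n|\theta|)^{-4}$. Indeed, the integrand is at most $\min\{1,(\pi/(n|x|))^4\}$ and at least $16\sin^4(nx/2)/(1+n|\theta|)^4$.

Put $d^*(\theta)=\max_{|t-\theta|\le1/n}|d(t)|$ and $W=\lambda\,J*d^*$. Since $d^*(t)\ge|d(\theta)|$ for $|t-\theta|\le1/n$, a large absolute constant $\lambda$ gives $W\ge2|d|$. The bounds on $J$ show that $W$ is tempered, that $W\le C\|d\|_\infty$, and that
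$$\|W\|_1\le C\int d^*(\theta)\,(|\sin\theta|+1/n)\,d\theta .$$
The set $|\sin\theta|\le2/n$ contributes at most $Cn^{-2}\|d\|_\infty$. Elsewhere, $|\sin\theta|+1/n\le3|\sin t|$ for $|t-\theta|\le1/n$. With $T=d\sin\theta$, the integrand there is at most
$$3\max_{|t-\theta|\le1/n}|T(t)|\le3|T(\theta)|+3\int_{\theta-1/n}^{\theta+1/n}|T'| .$$
By Bernstein's inequality, the integral of this is at most $C(\nu/n)\|d\|_1$. ∎

*Proof of Theorem 4.* (a) The series (1) converges in $L^1$, so $\epsilon_\nu(f)\le\sum w_{k,n}\epsilon_\nu(\beta_{k,n})$. Apply Lemma 1 and (3), noting that $\kappa_s(g)\ge1$.

(b) From now on, constants may depend on $s,\alpha,K$.

*Approximation.* Put $P_nf=(V_n*(f\sin))/\sin$. This is a polynomial of degree at most $2n$, and $P_n$ fixes polynomials of degree less than $n$. By (6), the operators $P_n$ are uniformly bounded in $\|\cdot\|_1$.

They are also uniformly bounded in $\|\cdot\|_\infty$. Indeed, by (6), $T=V_n*(f\sin)$ satisfies
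$$|T|+|T'|/n\le C\|f\|_\infty(|\sin\theta|+1/n).$$
Since $T$ vanishes at multiples of $\pi$, the mean value theorem gives $|T|\le C\|f\|_\infty|\sin\theta|$ also where $|\sin\theta|<1/n$. It follows that
$$\|f-P_nf\|_1\le C\epsilon_n(f),\qquad\|f-P_nf\|_\infty\le Cn^{-\alpha}.$$

Choose an integer $Q\ge2$ such that $Q^\alpha\ge2C_0$ and
$$2C_0Q^{1-2s}\le\tfrac12\ \text{ if }s\le1,\qquad 11C_0Q^{2-2s}\le\tfrac12\ \text{ if }s>1 .$$
For $j\ge0$ put $n_j=Q^j$, $p_j=P_{n_j}f$ and $d_j=p_{j+1}-p_j$. Then $\|d_j\|_1\le C\epsilon_{n_j}(f)$ and $\|d_j\|_\infty\le CQ^{-j\alpha}$.

*Majorants.* For each $i\ge0$ put $W_{i,i+1}=d_i$. For $j=i,i-1,\dots,0$, let $W_{i,j}$ be the majorant of $W_{i,j+1}$ given by Lemma 3 with $n=n_j$ and $\nu=2n_{j+1}$. For $j\le i$,
$$\|W_{i,j+1}\|_\infty\le C_0^{\,i-j}\|d_i\|_\infty\le C\,2^{j-i}Q^{-j\alpha},\tag{7}$$
and $\|W_{i,j}\|_\infty$ is at most $C_0$ times this. Hence $R_j=\sum_{i\ge j}W_{i,j}$ converges uniformly to an $(n_j,A_0)$-tempered polynomial of degree at most $2n_j$. It satisfies
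$$\|R_j\|_\infty\le CQ^{-j\alpha},\qquad R_j\ge2|d_j|+2R_{j+1}.$$

*Decomposition.* The polynomial $q_j=R_j-R_{j+1}+d_j$ lies between $R_j/2$ and $3R_j/2$. It has degree at most $2n_{j+1}$ and is $(2n_{j+1},3A_0)$-tempered. By Lemma 2, $q_j\in\mathcal B_{m_j}$ with $m_j\le Cn_j^2$. For every $j_0$, telescoping gives
$$f=(p_{j_0}-R_{j_0})+\sum_{j\ge j_0}q_j .$$
Choose $j_0$, depending only on $s,\alpha,K$, so that the first term is uniformly within $1/(2K)$ of $f$. Since $1/K\le f\le1+K$, this term is a polynomial of bounded degree with values in $[1/(2K),K+2]$. By Lemma 2 it lies in $\mathcal B_m$ for a bounded $m$. We have obtained weights satisfying (1), and for them
$$EN^s\le C+C\sum_jn_j^{2s}\|R_j\|_1 .\tag{8}$$

*Cost.* Put $x_{i,j}=n_j^{2s}\|W_{i,j}\|_1$. We claim that
$$x_{i,j}\le\tfrac12x_{i,j+1}+C_0\|W_{i,j+1}\|_\infty\qquad(j\le i).$$
For $s\le1$ this follows from Lemma 3 and the choice of $Q$, because $n_j^{2s-2}\le1$. For $s>1$, Lemma 3 and Nikol'skii's inequality give $\|W_{i,j}\|_1\le11C_0Q^2\|W_{i,j+1}\|_1$, so the claim holds even without its last term.

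Sum the claim over $0\le j\le i$, then over $i$, and use (7):
$$\sum_jn_j^{2s}\|R_j\|_1\le\sum_ix_{i,i+1}+2C_0\sum_i\sum_{j\le i}\|W_{i,j+1}\|_\infty\le C\sum_in_i^{2s}\epsilon_{n_i}(f)+C .$$
Since $\epsilon_n(f)$ is nonincreasing, this is at most $C\Sigma_s(f)$. Now (8) completes the proof. ∎

*Proof of Theorem 5.* Given such a generator, Theorem 2 supplies weights with $\sum_kw_{k,n}=O(\rho^n)$. Since $|\beta_{k,n}(z)|\le n(|z|+|1-z|)^{n-1}$, the series (1) converges uniformly in a complex neighborhood of $[0,1]$. Its sum is analytic there and positive on $(0,1)$.

Conversely, write $f=u^a(1-u)^b\psi$, with integers $a,b\ge0$ and $\psi$ analytic and positive on $[0,1]$. Then $\psi=\sum c_n\cos n\theta$, with $c_n=O(e^{-2\delta n})$ for some $\delta\in(0,1)$. Take an integer $\ell\ge L(1)/\delta$. Lemma 2 with $W=1$ gives $|M_{\ell n}^{-1}\cos n\theta|\le e^{\delta n}$ for $n\ge1$. Hence
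$$q_n=|c_n|e^{\delta n}+c_n\cos n\theta\in\mathcal B_{\ell n},\qquad\|q_n\|_\infty=O(e^{-\delta n}).$$
For large $n_0$, the function $\psi-\sum_{n>n_0}q_n$ is a strictly positive polynomial, so it lies in some $\mathcal B_m$. Multiplying by $u^a(1-u)^b$ gives (1) with exponentially decaying weights. ∎

## 5. Examples

**Powers.** For real $a>0$, the df $F^a$ is produced as follows.

**Algorithm P.**

1. $k\leftarrow\lceil a\rceil$, $n\leftarrow k$.
2. With probability $1-a/n$, set $n\leftarrow n+1$ and repeat this step.
3. Generate $Y_1,\dots,Y_n$ and deliver $X\leftarrow Y_{k:n}$.

With $(x)_j$ denoting the rising factorial, the weights are $w_{k,k+j}=a\,(k-1)!\,(k-a)_j/(k+j)!$. They give the density
$$au^{k-1}\sum_j\frac{(k-a)_j}{j!}(1-u)^j=au^{a-1}.$$
For $a<1$ the sample size has Sibuya's distribution [19], as in Mendo's Bernoulli factory [12]. By the Corollary, Algorithm P is optimal, and
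$$\kappa_1(u^a)=\begin{cases}\infty,&0<a<1,\\ 1,&a=1,\\ a(\lceil a\rceil-1)/(a-1),&a>1.\end{cases}$$
Thus $F^{3/2}$ costs exactly three deviates on average, while $F^2$ costs two.

**Monahan's family.** Let $h(z)=\sum_{n\ge1}a_nz^n$, $p_A=-h(-1)$ and $g(u)=h(-u)/h(-1)$. The condition $1=a_1\ge a_2\ge\cdots\ge0$ in [13] needs a correction: $h(z)=z+\frac34z^2$ gives $g(u)=4u-3u^2$, which is not a df. The reason is that, for continuous $F$, the event $\max_{i\le n}Y_i=Y_1\le y$ has probability $F(y)^n/n$, and the factor $1/n$ was omitted.

Put $b_n=na_n$, require $1=b_1\ge b_2\ge\cdots\ge0$, and give the $n$th coin of Algorithm V success probability $b_n/b_{n-1}$. The calculation in [13] then holds for continuous $F$. It gives df $g(F)$ and expected cost $(1+h(1))/p_A$.

Suppose this cost is finite. Pairing consecutive terms of $f$ gives (1) with
$$w_{n,n}=\frac{b_n-b_{n+1}}{n\,p_A},\qquad w_{n,n+1}=\frac{b_{n+1}}{n(n+1)\,p_A}\qquad(n\text{ odd}).$$
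For these weights,
$$p_A\,EN=\sum_{n\text{ odd}}\Big(b_n-b_{n+1}+\frac{b_{n+1}}n\Big)\le\tfrac34\,(1+h(1)).$$
To prove the inequality, note that $b_n\to0$. So $(b_n)$ is a mixture of the sequences that equal 1 for $n\le M$ and 0 afterwards, and it suffices to check these. Let $H_M$ be the $M$th harmonic number. The left side is at most $1+\frac12(H_{M-1}+\log2)$, and the right side is $\frac34(1+H_M)$. The inequality follows from $H_{M-1}+3/M\ge\frac52>1+2\log2$.

Algorithm O therefore saves at least a quarter of the deviates, and it needs no tie-breaking when $F$ has atoms.

**The cosine distribution.** Monahan's illustration has $g(u)=1-\cos(\pi\sqrt u/2)$ and uses about 2.74 deviates. The product formula for the cosine gives
$$1-g(1-z)=\prod_{j\ge1}\Big(1-\frac{1-z}{(2j-1)^2}\Big).$$
This is the generating function of a sum $N$ of independent Bernoulli variables with means $(2j-1)^{-2}$. By the Corollary, the minimum of $N$ deviates is optimal, and $\kappa_1(g)=\pi^2/8\approx1.23$.

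**The truncated exponential.** For $g(u)=(1-e^{-u})/(1-e^{-1})$, von Neumann's algorithm uses $e^2/(e-1)\approx4.30$ deviates. Marsaglia's method [11] corresponds to $w_{1,n}=1/((e-1)\,n!)$. The Corollary shows that it is optimal among all generators for $g$, with $\kappa_1(g)=e/(e-1)\approx1.58$.

With these weights, Algorithm D continues past $1,1,2,2$ patterns of lengths $1,2,3,4$. Bounding the later terms by Theorem 3 gives
$$EN'<1+1+\tfrac12+\tfrac13+\tfrac1{12}+0.06<3 .$$
So for continuous $F$, fewer than three deviates suffice on average, using comparisons alone.

**Singular densities.** Let $f$ be proportional to $1+|u-\frac12|^\gamma$, where $\gamma>0$ is not an even integer. Nikol'skii [17] showed that $\epsilon_n(f)$ has exact order $n^{-1-\gamma}$. By Theorem 4 and monotonicity in $s$, we have $\kappa_s(g)<\infty$ if and only if $s<(1+\gamma)/2$. In particular, the density with a corner, $\gamma=1$, has no generator with bounded expected cost.

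Finally, let $f$ be proportional to
$$1+\sum_{j\ge1}j^{-2}\big(1-(1-u)^{2^j}\big).$$
This density is positive and continuous. Since $(1-u)^m=\beta_{1,m+1}/(m+1)$, Lemma 1 gives $\Sigma_1(f)<\infty$. Suppose that weights in (1) had $\sum nw_{k,n}<\infty$. The series would converge uniformly, and since each $\beta_{1,n}$ is nonincreasing,
$$f(u)-f(0)\le\sum_n\sum_{k\ge2}w_{k,n}\beta_{k,n}(u).$$
By (4), $\int_0^1(f(u)-f(0))\,du/u$ would then be finite. But this integral is proportional to $\sum j^{-2}H_{2^j}=\infty$. Hence $\kappa_1(g)=\infty$, and the Hölder condition cannot be dropped from Theorem 4(b) at $s=1$.
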